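# An accelerated phase I-phase II method for nonconvex inequality constrained minimax problems

Claude

*Autonomous unpublished manuscript*

We give a first-order method for minimizing the maximum of finitely many nonconvex functions under finitely many nonconvex inequality constraints. The Hessians of these functions are assumed to be bounded and Lipschitz continuous, but they are never computed. The objective is assumed to be bounded below on the feasible set, and also bounded above there if the starting point is infeasible. After $O(\varepsilon^{-11/6})$ evaluations of functions and gradients, the method returns either a feasible point whose Fritz John gradient and complementarity residuals are at most $\varepsilon$, or an infeasible point that is stationary for the constraint violation to the same accuracy. No constraint qualification is needed, and the bound does not depend on the dimension. To our knowledge, the best earlier dimension-free bound for first-order methods is $O(\varepsilon^{-2})$. The objective is evaluated at feasible points only.

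## 1. Introduction

We study the minimization of $f_0(x)$ under the constraint $f(x)\le 0$, where each of $f_0$ and $f$ is the maximum of finitely many smooth functions on $R^N$. Kiwiel [12] extended the method of centers of Pironneau and Polak [17] to this problem, allowing an infeasible start. His principal result [12, Theorem 5.7] says that all accumulation points are Fritz John points if the Cottle constraint qualification holds at the relevant infeasible points. He gives a rate of convergence only for convex problems.

Later work has strengthened results of this kind in two ways. Bolte and Pauwels [1] proved convergence of the whole sequence for related methods, for semialgebraic data under a constraint qualification. Other authors have bounded the number of evaluations needed to bring the optimality residuals below $\varepsilon$. For first-order methods the bound is $O(\varepsilon^{-2})$. It holds for composite functions, including finite maxima [5, 9], and, under various assumptions, for constrained problems [2, 6, 10]. The method of Boob, Deng and Lan [2] also keeps its iterates feasible. If only the gradients are Lipschitz continuous, the exponent 2 cannot be reduced [4].

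For a single smooth function with a Lipschitz continuous Hessian, $O(\varepsilon^{-7/4})$ gradients suffice. This was shown up to a logarithm in [3] and without it in [13, 14]. There are related results for manifolds [7] and for bound constraints [16]. For general nonconvex inequality constraints, Hinder and Ye [11] reach approximate Fritz John points in $O(\varepsilon^{-7/4})$ iterations, but they use exact Hessians. Replacing Hessians by finite differences makes the cost depend on $N$. We know of no dimension-free bound below $\varepsilon^{-2}$ for a first-order method on nonconvex minimax problems, even without constraints.

We prove such a bound for a modification of Kiwiel's method. Suppose that the Hessians have norm at most $L$ and are $\rho$-Lipschitz continuous. Let $M$ be the number of problem functions, let $\Omega=1+\ln M$, and let $\Delta$ be the initial gap defined in section 2. If $\rho\varepsilon\le L^2$ and $\eta\ge\Omega\varepsilon^2/L$, the method attains gradient residual $\varepsilon$ and complementarity residual $\eta$ within

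$$256\,\Delta\max\Big\{\frac{L^{1/2}\rho^{1/4}}{\varepsilon^{7/4}},\ \frac{L^{5/6}\Omega^{1/6}}{\varepsilon^{5/3}\eta^{1/6}}\Big\}+\frac{21L\eta}{\varepsilon^2}\tag{1.1}$$

evaluations. This is $O(\varepsilon^{-11/6})$ for $\eta=\varepsilon$ and $O(\varepsilon^{-7/4})$ for $\eta=\varepsilon^{1/2}$. For $\eta$ of order $\varepsilon^2$, the accuracy obtained in [2], it gives no gain over $O(\varepsilon^{-2})$.

Several ingredients are borrowed. The improvement function comes from [12, 17] and the smoothing of a maximum from [15]. Restarted momentum steps that end either in descent or in a small gradient at an averaged point are used in [13, 14]. Predicted gradients are used for nonconvex acceleration in [8]. These tools do not suffice in themselves. The first two derivatives of the smoothed maximum have Lipschitz constants of order $\eta^{-1}$ and $\eta^{-2}$, so applying [13] to it gives only $O(\varepsilon^{-11/4})$ for $\eta=\varepsilon$.

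We add two devices. First, we update a model of the vector of function values whose errors telescope in each component separately, whatever the multipliers do. Second, we take the steps on a majorant of the smoothed maximum, chosen so that a large change of the multipliers forces descent. If descent fails, the multipliers are nearly constant, and points and multipliers can be averaged together.

Section 2 contains the assumptions and the optimality conditions. Sections 3 and 4 describe the subproblem and the method. Convergence is proved in section 5 and the bound (1.1) in section 6. Section 7 treats less smooth data and an unknown modulus of continuity, and section 8 concludes.

We write $|\cdot|$, $|\cdot|_1$ and $|\cdot|_\infty$ for the Euclidean, sum and maximum norms, and $\|\cdot\|$ for the spectral norm. Primes denote gradients or Jacobians, double primes denote Hessians, and $a_+=\max\{a,0\}$.

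## 2. Problem statement

The problem is

$$\text{minimize } f_0(x)=\max_{i\in I_0}f_{0,i}(x)\quad\text{subject to}\quad f(x)=\max_{i\in I}f_i(x)\le0,\tag{2.1}$$

where $I_0=\{1,\dots,n\}$ and $I=\{1,\dots,m\}$ are nonempty. Put $M=m+n$ and $S=\{x: f(x)\le 0\}$. The choice $f\equiv-1$ gives the unconstrained minimax problem. For a starting point $x^0$ let

$$\Delta=\begin{cases}f_0(x^0)-\inf_S f_0&\text{if }x^0\in S,\\ f(x^0)+\sup_S f_0-\inf_S f_0&\text{if }x^0\notin S,\end{cases}$$

with $\Delta=f(x^0)$ if $S$ is empty. The following is assumed throughout.

**HYPOTHESIS 2.1.** The number $\Delta$ is finite. Each function $F$ among the $f_{0,i}$ and $f_i$ is twice continuously differentiable, and

$$\|F''(x)\|\le L,\qquad \|F''(x)-F''(y)\|\le\omega(|x-y|)\qquad\text{for all }x,y\in R^N,$$

where $L>0$ is known and $\omega$ is nondecreasing.

Let $W$ be the unit simplex in $R^M$. For $w\in W$ put $w_0=\sum_{i\in I_0}w_i$ and

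$$p(x,w)=\sum_{i\in I_0}w_if_{0,i}'(x)+\sum_{i\in I}w_{n+i}f_i'(x),$$

$$c(x,w)=\sum_{i\in I_0}w_i[f_0(x)-f_{0,i}(x)+f(x)_+]+\sum_{i\in I}w_{n+i}[f(x)_+-f_i(x)].$$

Every term of $c$ is nonnegative. We call $(x,w)\in R^N\times W$ an *$(\varepsilon,\eta)$-stationary pair* if

$$|p(x,w)|\le\varepsilon,\qquad c(x,w)\le\eta,\qquad\text{and}\quad x\in S\ \text{ or }\ w_0=0.\tag{2.2}$$

For $\varepsilon=\eta=0$ and $x\in S$, these are the Fritz John conditions, and we denote the set of corresponding multipliers by $W(x)$. For $\varepsilon=\eta=0$ and $x\notin S$, they say that $x$ is stationary for $f$.

The *Cottle constraint qualification* holds at $x$ if no $w\in W$ satisfies $w_0=0$, $p(x,w)=0$ and $c(x,w)=0$. It holds automatically when $f(x)<0$.

**REMARK 2.2.** For $x\in S$ the minimax theorem gives

$$\min_{w\in W}\{|p(x,w)|+c(x,w)\}=-\min_{|d|\le1}\ \max_{i\in I_0,\,k\in I}\max\{f_{0,i}(x)-f_0(x)+\langle f_{0,i}'(x),d\rangle,\ f_k(x)+\langle f_k'(x),d\rangle\}.$$

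The right side is the criticality measure of [5] for the improvement function $\max\{f_0(\cdot)-f_0(x),f(\cdot)\}$. Thus $\eta=\varepsilon$ corresponds, up to a factor 2, to the stopping criterion used there.

An *evaluation* is the computation of the values and gradients of some or all of the problem functions at one point. We count evaluations only, and assume that the convex subproblems and scalar equations below are solved exactly.

## 3. The search direction finding subproblem

Let $h=(h_1,\dots,h_\nu)$, $\nu\le M$, be a vector of problem functions, each possibly shifted by a constant. Let $U$ be the unit simplex in $R^\nu$. Fix one of the two choices

$$\psi(u)=\sum_iu_i\ln u_i,\quad\Omega=1+\ln M,\tag{3.1a}$$

$$\psi(u)=\tfrac M2(|u|^2-1),\quad\Omega=\tfrac M2.\tag{3.1b}$$

In both cases $\Omega\ge1$, $-\Omega\le\psi\le0$ on $U$, and $\psi$ vanishes at the vertices. Moreover, $\psi$ is strongly convex on $U$ with modulus 1 for $|\cdot|_1$. This follows from Pinsker's inequality in the first case and from the Cauchy-Schwarz inequality in the second.

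For $\mu>0$ define

$$\Phi(a)=\max_{u\in U}\{\langle u,a\rangle-\mu\psi(u)\},\qquad a\in R^\nu.\tag{3.2}$$

The function $\Phi$ is convex and differentiable, and $\Phi'(a)\in U$ is the unique maximizer. Directly from the definition,

$$\max_ia_i\le\Phi(a)\le\langle\Phi'(a),a\rangle+\mu\Omega\le\max_ia_i+\mu\Omega,\tag{3.3a}$$

$$|\Phi(a)-\Phi(\tilde a)|\le|a-\tilde a|_\infty.\tag{3.3b}$$

Given a reference vector $a^0$, put

$$\Psi(a)=\tfrac12[\Phi(2a-a^0)+\Phi(a^0)].\tag{3.4}$$

Then $\Psi$ is convex, $\Psi(a^0)=\Phi(a^0)$ and $\Psi'(a)=\Phi'(2a-a^0)\in U$. The excess of $\Psi$ over $\Phi$ controls the change of this gradient.

**PROPOSITION 3.1.** For every $a\in R^\nu$,

$$\Psi(a)\ge\Phi(a)+\frac\mu8|\Psi'(a)-\Psi'(a^0)|_1^2.$$

*Proof.* Let $u=\Phi'(a)$, $u^+=\Psi'(a)$ and $u^0=\Psi'(a^0)$. The function maximized in (3.2) is strongly concave with modulus $\mu$, so

$$\Phi(2a-a^0)\ge\langle u,2a-a^0\rangle-\mu\psi(u)+\tfrac\mu2|u-u^+|_1^2,$$

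$$\Phi(a^0)\ge\langle u,a^0\rangle-\mu\psi(u)+\tfrac\mu2|u-u^0|_1^2.$$

Average these inequalities and use $|u-u^+|_1^2+|u-u^0|_1^2\ge\frac12|u^+-u^0|_1^2$. ∎

Suppose we have a vector $a$ of model function values, a $\nu\times N$ matrix $A$ of model gradients, and a previous direction $v$. The new direction $v^+$ solves

$$\underset{d\in R^N}{\text{minimize}}\quad\Psi(a+Ad)+3L|d-v|^2.\tag{3.5}$$

This problem is strongly convex, and its solution is characterized by

$$A^\top u^+=-6L(v^+-v),\qquad u^+=\Psi'(a+Av^+).\tag{3.6}$$

One may instead compute $u^+$ from the dual problem

$$\underset{u\in U}{\text{minimize}}\quad\frac1{12L}|A^\top u|^2-\langle u,a+Av-\tfrac12a^0\rangle+\frac\mu2\psi(u).$$

With (3.1b) this is a quadratic program over a simplex, as in [12]. The choice (3.1a) gives a better dependence on $M$.

## 4. The method

The parameters are a tolerance $\varepsilon>0$ and an integer $T\ge1$. Until section 7 we require that

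$$\omega\Big(\frac{\varepsilon T^2}{8L}\Big)\le\frac{L}{5T^2}.\tag{4.1}$$

Define

$$b=\frac{\varepsilon T}{8L},\qquad r=Tb,\qquad\delta=\frac{Lb^2}2,\qquad\mu=8Lb^2T^4,\qquad\eta_T=8\mu\Omega=\frac{\Omega\varepsilon^2T^6}{L}.\tag{4.2}$$

We shall use the inequalities

$$\delta\le\mu/16,\qquad 8Lr^2\le\mu,\qquad\varepsilon^2/(2L)\le4\mu.\tag{4.3}$$

Both phases call the following procedure, which we refer to as a *run*.

**The run for $h$ from $x$**

Set $z^{-1}=z^0=x$, $v^0=0$ and $a^0=h(x)$. Define $\Psi$ by (3.4), and put $u^0=\Psi'(a^0)$ and $\Phi_0=\Phi(a^0)$. For $j=0,\dots,T-1$ do the following.

(i) Set $A_j=\frac32h'(z^j)-\frac12h'(z^{j-1})$. Compute $v^{j+1}$ and $u^{j+1}$ from (3.5) and (3.6) with $(a,A,v)=(a^j,A_j,v^j)$.

(ii) Set $z^{j+1}=z^j+v^{j+1}$ and $a^{j+1}=a^j+A_jv^{j+1}$.

(iii) If $\Phi(h(z^{j+1}))\le\Phi_0-\delta$, end the run and return the *descent point* $z^{j+1}$.

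If all $T$ tests fail, return the *averaged pair*

$$\bar z=\frac1T\sum_{j=0}^{T-1}\Big(z^j+\frac12v^j\Big),\qquad\bar u=\frac1T\sum_{j=1}^Tu^j.\tag{4.4}$$

For a level $\tau\in R$ let

$$h^\tau=(f_{0,1}-\tau,\dots,f_{0,n}-\tau,f_1,\dots,f_m),\qquad H^\tau=\max\{f_0-\tau,f\}.$$

**The algorithm**

*Step 0 (Initialization).* Set $x=x^0$.

*Step 1 (Phase I).* If $f(x)\le0$, set $\tau=f_0(x)$ and go to Step 2. Otherwise perform the run for $(f_1,\dots,f_m)$ from $x$. If it returns an averaged pair, stop with $(\bar z,(0,\bar u))$. If not, replace $x$ by the descent point and repeat Step 1.

*Step 2 (Centering).* If $H^\tau(x)\le-2\mu\Omega$, go to Step 3. Otherwise find the solution $d$, the optimal value $V$ and a multiplier $w\in W$ of

$$\underset{d\in R^N}{\text{minimize}}\quad\max_i\{h_i^\tau(x)+\langle(h_i^\tau)'(x),d\rangle\}+\frac L2|d|^2.\tag{4.5}$$

If $V\ge H^\tau(x)-\varepsilon^2/(2L)$, stop with $(x,w)$. If not, replace $x$ by $x+d$ and repeat Step 2 with the same $\tau$.

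*Step 3 (Phase II).* Replace $\tau$ by

$$\tau(x)=\min\{\sigma\in R:\Phi(h^\sigma(x))\le-\mu\}.\tag{4.6}$$

Perform the run for $h^\tau$ from $x$. If it returns an averaged pair, stop with $(\bar z,\bar u)$. If not, replace $x$ by the descent point and repeat Step 3.

We add three comments.

(a) Each pass through (i)–(iii) needs one new evaluation. The level (4.6) needs none.

(b) The matrix $A_j$ predicts the Jacobian at the midpoint of the coming step. The model values $a^j$ are deliberately not reset to $h(z^j)$ during a run.

(c) Step 2 takes ordinary steps of the method of centers. It creates the margin of feasibility that the smoothing in Step 3 requires.

## 5. Convergence

We first analyze a single run. Put

$$y^j=z^j+\tfrac12v^j,\qquad D_j=|v^j|^2+\sum_{k=1}^j|v^k-v^{k-1}|^2.$$

Let $g_i^j$ be the $i$-th row of $A_j$, written as a column. Let $q_i$ be the second-order Taylor polynomial of $h_i$ at $z^0$, and let $Q_i=h_i''(z^0)$. By (4.1), $\omega(r)\le L/(5T^2)$. Hence

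$$|h_i'(z)-q_i'(z)|\le\frac{Lb}{5T},\qquad|h_i(z)-q_i(z)|\le\frac{Lb^2}{10}\qquad\text{if }|z-z^0|\le r.\tag{5.1}$$

Since $q_i'$ is affine and $y^j=\frac32z^j-\frac12z^{j-1}$, it follows that

$$|g_i^j-q_i'(y^j)|\le\frac{2Lb}{5T}\qquad\text{if }|z^j-z^0|\le r\text{ and }|z^{j-1}-z^0|\le r.\tag{5.2}$$

The bound on the Hessians alone gives

$$|g_i^j-h_i'(z^j)|\le\tfrac L2|v^j|.\tag{5.3}$$

**PROPOSITION 5.1.** If $0\le j\le T$ and $|v^k|\le b$ for all $k\le j$, then

$$|h(z^j)-a^j|_\infty\le\tfrac L4D_j+\delta.\tag{5.4}$$

*Proof.* The points $z^0,\dots,z^j$ lie within distance $r$ of $z^0$. The midpoint rule is exact for a quadratic, so

$$q_i(z^{k+1})-q_i(z^k)=\langle q_i'(y^k),v^{k+1}\rangle+\tfrac12\langle Q_i(v^{k+1}-v^k),v^{k+1}\rangle.$$

Sum over $k=0,\dots,j-1$. By the symmetry of $Q_i$, the last terms add up to

$$\tfrac14\langle Q_iv^j,v^j\rangle+\tfrac14\sum_{k=1}^j\langle Q_i(v^k-v^{k-1}),v^k-v^{k-1}\rangle,$$

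which is at most $LD_j/4$ in absolute value. On the other hand,

$$a_i^j=q_i(z^0)+\sum_{k<j}\langle g_i^k,v^{k+1}\rangle.$$

Thus (5.1) and (5.2) give

$$|h_i(z^j)-a_i^j|\le\frac L4D_j+Tb\,\frac{2Lb}{5T}+\frac{Lb^2}{10}=\frac L4D_j+\delta.\qquad∎$$

**PROPOSITION 5.2.** Every point $z^j$, $j\ge1$, generated by the run satisfies

$$|h(z^j)-a^j|_\infty\le2LD_j+\delta,\tag{5.5}$$

$$\Phi(h(z^j))\le\Phi_0+\delta-LD_j-\frac\mu8|u^j-u^0|_1^2.\tag{5.6}$$

If $z^j$ fails the test (iii), then

$$D_j\le b^2,\qquad|u^j-u^0|_1\le T^{-2}.\tag{5.7}$$

*Proof.* We use induction on $j$. All earlier tests have failed, so $|v^k|\le b$ for $k<j$. Hence (5.4) holds with $j-1$ in place of $j$. Taylor's formula and (5.3) give

$$|h_i(z^j)-h_i(z^{j-1})-\langle g_i^{j-1},v^j\rangle|\le\tfrac L2|v^j|^2+\tfrac L2|v^{j-1}||v^j|.$$

From $|v^{j-1}|^2\le2|v^j|^2+2|v^j-v^{j-1}|^2$ we get $D_{j-1}\le2D_j$ and $|v^{j-1}||v^j|\le\sqrt2D_j$. Therefore

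$$|h(z^j)-a^j|_\infty\le\Big(\frac12+\frac12+\frac{\sqrt2}2\Big)LD_j+\delta,$$

which proves (5.5). No bound on $|v^j|$ has been used.

By the convexity of $\Psi$ and (3.6),

$$\begin{aligned}\Psi(a^k)-\Psi(a^{k-1})&\le\langle u^k,A_{k-1}v^k\rangle=-6L\langle v^k-v^{k-1},v^k\rangle\\&=-3L\big(|v^k|^2-|v^{k-1}|^2+|v^k-v^{k-1}|^2\big).\end{aligned}$$

Summation gives $\Psi(a^j)\le\Phi_0-3LD_j$. Proposition 3.1 then yields

$$\Phi(a^j)\le\Phi_0-3LD_j-\frac\mu8|u^j-u^0|_1^2.$$

Together with (3.3b) and (5.5), this proves (5.6).

If the test fails, the left side of (5.6) exceeds $\Phi_0-\delta$. Consequently

$$LD_j+\frac\mu8|u^j-u^0|_1^2\le2\delta=Lb^2,$$

and (5.7) follows from $\mu=8Lb^2T^4$. ∎

**PROPOSITION 5.3.** If the run returns an averaged pair, then

$$|h'(\bar z)^\top\bar u|\le\varepsilon,\tag{5.8a}$$

$$\max_ih_i(\bar z)\le\Phi_0+\mu,\tag{5.8b}$$

$$\langle\bar u,h(\bar z)\rangle\ge\Phi_0-\mu(\Omega+4).\tag{5.8c}$$

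*Proof.* Now (5.7) holds for $j=1,\dots,T$. Hence the convex hull $Z$ of $z^0,\dots,z^T$ has diameter at most $r$. The identity

$$T\bar z=\sum_{j=0}^{T-1}z^j+\tfrac12(z^{T-1}-z^0)$$

shows that $\bar z\in Z$. For $0\le k<j<T$ we have $|y^j-y^k|\le(j-k+1)b\le r$. Since $\bar z$ is the mean of $y^0,\dots,y^{T-1}$, it follows that $|y^j-\bar z|\le r$ for $j<T$.

(a) By (5.1) and (5.2), for $j<T$,

$$g_i^j=h_i'(\bar z)+Q_i(y^j-\bar z)+e_i^j,\qquad|e_i^j|\le\frac{3Lb}{5T}.$$

Multiply by $u_i^{j+1}/T$ and sum over $i$ and $j$. By (3.6), the left sides add up to $-6Lv^T/T$, where $v^T$ is the last direction of the run. Since $\sum_{j<T}(y^j-\bar z)=0$, we may replace $u_i^{j+1}$ by $u_i^{j+1}-u_i^0$ in the terms containing $Q_i$. This gives

$$h'(\bar z)^\top\bar u=-\frac{6L}Tv^T-\frac1T\sum_{j<T}\sum_i(u_i^{j+1}-u_i^0)Q_i(y^j-\bar z)-\frac1T\sum_{j<T}\sum_iu_i^{j+1}e_i^j.$$

By (5.7), the norm of the right side is at most

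$$\frac{6Lb}T+\frac{Lr}{T^2}+\frac{3Lb}{5T}\le\frac{8Lb}T=\varepsilon.$$

(b) For every $i$ and $j$,

$$h_i(z^j)\ge h_i(\bar z)+\langle h_i'(\bar z),z^j-\bar z\rangle-Lr^2/2.$$

Average these inequalities with weights that represent $\bar z$ as a convex combination of the $z^j$. The linear terms cancel. By (3.3a) and (5.6), $h_i(z^j)\le\Phi_0+\delta$. Thus (4.3) gives

$$h_i(\bar z)\le\Phi_0+\delta+Lr^2/2\le\Phi_0+\mu.$$

(c) Fix $j\in\{1,\dots,T\}$ and let $\varphi(z)=\langle u^j,h(z)\rangle$. From (3.6), (5.3) and (5.7),

$$|\varphi'(z^{j-1})|\le6L|v^j-v^{j-1}|+\tfrac L2|v^{j-1}|\le7Lb.$$

Hence $|\varphi'|\le7Lb+Lr\le8Lr$ on $Z$. Any two values of $\varphi$ on $Z$ therefore differ by at most $8Lr^2\le\mu$. By (5.5) and (5.7), $|h(z^j)-a^j|_\infty\le5\delta$. It follows that

$$\varphi(\bar z)\ge2\varphi(z^j)-\varphi(z^0)-2\mu\ge\langle u^j,2a^j-a^0\rangle-10\delta-2\mu.$$

The failure of the test gives $\Phi(a^j)\ge\Phi(h(z^j))-5\delta\ge\Phi_0-6\delta$. Since $u^j=\Phi'(2a^j-a^0)$, (3.3a) and the convexity of $\Phi$ imply

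$$\langle u^j,2a^j-a^0\rangle\ge\Phi(2a^j-a^0)-\mu\Omega\ge2\Phi(a^j)-\Phi_0-\mu\Omega\ge\Phi_0-12\delta-\mu\Omega.$$

As $22\delta\le2\mu$, we obtain $\langle u^j,h(\bar z)\rangle\ge\Phi_0-\mu(\Omega+4)$. Averaging over $j$ proves (5.8c). ∎

We now turn to the whole algorithm.

**THEOREM 5.4.** *Under Hypothesis 2.1 and (4.1), the algorithm stops after at most $(\Delta+\mu\Omega)/\delta+2$ runs and at most $\Omega T^6/2+1$ centering steps. Its output $(\bar x,\bar w)$ is $(\varepsilon,\eta_T)$-stationary and satisfies $f(\bar x)\le f(x^0)_++\eta_T$. Once Step 2 has been reached, all evaluation points and the output are feasible.*

*Proof.* (i) A run in Step 1 starts at a point with $\Phi_0\ge f(x)>0$. For the first run $\Phi_0\le f(x^0)+\mu\Omega$, and each descent lowers $\Phi_0$ by at least $\delta$. So there are at most $(f(x^0)_++\mu\Omega)/\delta+1$ such runs.

Suppose that the algorithm stops in Step 1. Then $\bar w_0=0$, and $|p(\bar x,\bar w)|\le\varepsilon$ by (5.8a). Since $\Phi_0>0$, (5.8b) gives $f(\bar x)_+\le\Phi_0+\mu\le f(x^0)+\eta_T$. By (5.8c),

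$$c(\bar x,\bar w)=f(\bar x)_+-\langle\bar u,h(\bar x)\rangle\le\mu(\Omega+5)\le\eta_T.$$

(ii) For the remaining steps we note that

$$H^\tau(x)\le0\quad\text{implies}\quad x\in S\ \text{ and }\ c(x,w)\le-\langle w,h^\tau(x)\rangle\ \text{ for all }w\in W.\tag{5.9}$$

Let $\hat x$ be the point at which Step 2 is entered. Then $\tau=f_0(\hat x)$ and $H^\tau(\hat x)=0$. Taylor's formula and duality for (4.5) give

$$H^\tau(x+d)\le V=\langle w,h^\tau(x)\rangle-\frac{|p(x,w)|^2}{2L}.$$

Each centering step thus lowers $H^\tau$ by at least $\varepsilon^2/(2L)$. Feasibility is preserved, and the number of steps is at most $4L\mu\Omega/\varepsilon^2+1=\Omega T^6/2+1$.

Suppose that the algorithm stops in Step 2. Since $\langle w,h^\tau(x)\rangle\le H^\tau(x)$, the stopping test gives $|p(x,w)|\le\varepsilon$. By (4.3) it also gives

$$\langle w,h^\tau(x)\rangle\ge V\ge-2\mu\Omega-4\mu\ge-\eta_T,$$

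so (5.9) shows that the output is $(\varepsilon,\eta_T)$-stationary.

(iii) On entering Step 3 we have $\Phi(h^\tau(x))\le-\mu\Omega\le-\mu$ by (3.3a). The set in (4.6) is therefore nonempty. It is closed and bounded below by $f_0(x)+\mu$. Thus $\tau(x)$ exists and is at most $f_0(\hat x)$. By continuity, the run starts with $\Phi_0=-\mu$.

By (5.6), all points of the run satisfy $H^\tau(z^j)\le-\mu+\delta<0$, so they are feasible. If $x^+$ is a descent point, (3.3b) gives $\Phi(h^{\tau-\delta}(x^+))\le-\mu$. Hence $\tau(x^+)$ exists and is at most $\tau-\delta$, and the argument repeats. All levels lie between $\inf_Sf_0$ and $f_0(\hat x)$, so Step 3 performs at most $(f_0(\hat x)-\inf_Sf_0)/\delta+1$ runs.

For the final pair, Proposition 5.3 with $\Phi_0=-\mu$ and (5.9) give $\bar x\in S$, $|p(\bar x,\bar w)|\le\varepsilon$ and $c(\bar x,\bar w)\le\mu(\Omega+5)\le\eta_T$.

Finally, $f(x^0)_++f_0(\hat x)-\inf_Sf_0\le\Delta$, because $\hat x\in S$, and $\hat x=x^0$ when $x^0$ is feasible. Adding the two counts of runs completes the proof. ∎

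As the tolerances decrease, we recover the conclusion of [12, Theorem 5.7] under the constraint qualification used there.

**THEOREM 5.5.** *Let $(\bar x^s,\bar w^s)$ be outputs of the algorithm started at $x^0$, with parameters satisfying (4.1) and such that $\varepsilon\to0$ and $\eta_T\to0$ as $s\to\infty$. Suppose that the Cottle constraint qualification holds wherever $0<f(x)\le f(x^0)$. If a subsequence of $\{\bar x^s\}$ converges to $\bar x$, then $\bar x$ is a Fritz John point, and the distance from $\bar w^s$ to $W(\bar x)$ tends to zero along this subsequence.*

*Proof.* Let $\bar w$ be any accumulation point of the corresponding multipliers. Theorem 5.4 and continuity give $p(\bar x,\bar w)=0$, $c(\bar x,\bar w)=0$ and $f(\bar x)\le f(x^0)_+$. If $f(\bar x)>0$, then $c(\bar x,\bar w)\ge\bar w_0f(\bar x)$ forces $\bar w_0=0$, contrary to the constraint qualification. Hence $\bar x\in S$ and $\bar w\in W(\bar x)$. Both assertions follow because $W$ is compact. ∎

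## 6. Rate of convergence

We first express the cost in terms of the length $T$ of a run.

**PROPOSITION 6.1.** Under Hypothesis 2.1 and (4.1), the number of evaluations is at most

$$\frac{128L\Delta}{\varepsilon^2T}+21\,\Omega T^6.\tag{6.1}$$

*Proof.* The starting point needs one evaluation, a run at most $T$ new ones, and a centering step one. By (4.2), $T/\delta=128L/(\varepsilon^2T)$ and $\mu/\delta=16T^4$. Theorem 5.4 therefore bounds the total by

$$1+\frac{128L\Delta}{\varepsilon^2T}+16\,\Omega T^5+2T+\frac{\Omega T^6}2+1.$$

Since $\Omega\ge1$ and $T\ge1$, this does not exceed (6.1). ∎

Our main result follows by choosing $T$ as large as the smoothness and the tolerance $\eta$ permit.

**THEOREM 6.2.** *Let Hypothesis 2.1 hold with $\omega(s)=\rho s$, $\rho>0$. Let $0<\varepsilon\le L^2/\rho$ and $\eta\ge\Omega\varepsilon^2/L$, and put*

$$T=\Big\lfloor\min\Big\{\Big(\frac{L^2}{\rho\varepsilon}\Big)^{1/4},\Big(\frac{L\eta}{\Omega\varepsilon^2}\Big)^{1/6}\Big\}\Big\rfloor.$$

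*Then the algorithm returns an $(\varepsilon,\eta)$-stationary pair, and the number of evaluations is at most (1.1). In particular, for fixed $L$, $\rho$ and $\Delta$, it is $O(\Omega^{1/6}\varepsilon^{-11/6})$ when $\eta=\varepsilon\to0$. The objective is evaluated only on $S$. If $x^0\in S$, then all evaluation points and the output are feasible.*

*Proof.* The restrictions on $\varepsilon$ and $\eta$ make the minimum at least 1. Hence $T\ge1$, and $T$ is at least half of the minimum. The inequality $\rho\varepsilon T^4\le L^2$ implies (4.1), and $\Omega T^6\le L\eta/\varepsilon^2$ implies $\eta_T\le\eta$. Substitution in (6.1) gives (1.1). The other assertions follow from Theorem 5.4, since Step 1 does not use the objective. ∎

The factor $\Omega^{1/6}$ equals $(1+\ln M)^{1/6}$ for the choice (3.1a), and $(M/2)^{1/6}$ when only quadratic programs are solved for the directions. The bound involves neither $N$, nor the size of the gradients, nor any measure of their linear independence.

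With a constraint qualification, the same order of work produces Kuhn-Tucker multipliers. This is a quantitative counterpart of [12, Theorem 5.8].

**THEOREM 6.3.** *Let Hypothesis 2.1 hold with $\omega(s)=\rho s$, $\rho>0$. Suppose that $\{x:f(x)\le f(x^0)_++1\}$ is bounded and that the Cottle constraint qualification holds wherever $f(x)\le f(x^0)_+$. Then there is a $\gamma\in(0,1]$, depending on the problem and on $x^0$, with the following property. For all small $\varepsilon>0$, the method of Theorem 6.2 with both tolerances equal to $\gamma\varepsilon$ uses $O(\varepsilon^{-11/6})$ evaluations and returns a feasible $\bar x$ with*

$$\bar w_0\ge\gamma,\qquad|p(\bar x,\bar w)|/\bar w_0\le\varepsilon,\qquad c(\bar x,\bar w)/\bar w_0\le\varepsilon.$$

*Thus $\bar w/\bar w_0$ satisfies the Kuhn-Tucker conditions at $\bar x$ with residuals at most $\varepsilon$.*

*Proof.* We claim that, for some $\gamma\in(0,1]$, every $(\gamma,\gamma)$-stationary pair with $f(x)\le f(x^0)_++\gamma$ has $w_0\ge\gamma$. Otherwise choose a violating pair for each $\gamma=1/s$, $s=1,2,\dots$. These pairs have an accumulation point $(x,w)$. It satisfies $f(x)\le f(x^0)_+$, $w_0=0$, $p(x,w)=0$ and $c(x,w)=0$, which contradicts the constraint qualification.

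For small $\varepsilon\le1$, Theorems 5.4 and 6.2 show that the claim applies to the output. So $\bar w_0\ge\gamma$, and $\bar x\in S$ by (2.2). Division by $\bar w_0$ gives the two residual bounds. ∎

**REMARK 6.4.** Smoothness alone does not give these bounds for the method of [12] with identity matrices and stepsizes at most one. Take $N=n=m=1$, $f\equiv-1$, $f_0(x)=-\sin(4\varepsilon x)$, $x^0=0$ and $\varepsilon\le1/4$. Hypothesis 2.1 holds with $L=\rho=\Delta=1$. If $|x|\le1/(4\varepsilon)$ and $c(x,w)\le\varepsilon$, then $|f_0'(x)|>2\varepsilon$ and $w_0\ge3/4$, so $|p(x,w)|>\varepsilon$. Each step of that method has length at most $4\varepsilon$. It therefore needs at least $1/(16\varepsilon^2)$ iterations to reach an $(\varepsilon,\varepsilon)$-stationary pair.

## 7. Modifications and extensions

Lipschitz continuity of the Hessians can be relaxed. Take $\eta=\varepsilon$, and let $T$ be the largest integer satisfying (4.1) and $\eta_T\le\varepsilon$. The second term of (6.1) is then at most $21L/\varepsilon$.

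If $\omega(s)=\rho s^\alpha$ with $0<\alpha\le1$, then $T$ has order $\varepsilon^{-\beta}$ as $\varepsilon\to0$, where $\beta=\min\{1/6,\alpha/(2+2\alpha)\}$. The cost is $O(\varepsilon^{-2+\beta})$, so the exponent $11/6$ persists for all $\alpha\ge1/2$. If we only know that $\omega(s)\to0$ as $s\to0$, every fixed integer satisfies both conditions for small $\varepsilon$. Hence $T\to\infty$, and the cost is $o(\varepsilon^{-2})$.

The method also need not know $\omega$. Given $\varepsilon$ and $\eta$, start with the largest power of two $T$ such that $\eta_T\le\eta$. Check (5.4) after each failed descent test, and check (5.8a) at the averaged pair by one more evaluation. If a check fails, halve $T$ and restart from $x^0$.

**PROPOSITION 7.1.** Suppose that some integer $T_*\ge1$ satisfies (4.1) and $\eta_{T_*}\le\eta$. Then the modified method returns an $(\varepsilon,\eta)$-stationary pair after at most

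$$\frac{512L\Delta}{\varepsilon^2T_*}+\frac{23L\eta}{\varepsilon^2}$$

evaluations. It evaluates the objective only on $S$.

*Proof.* In the proofs of Propositions 5.2 and 5.3 and Theorem 5.4, condition (4.1) enters only through (5.4) and (5.8a). The estimates at $z^j$ use (5.4) only for the index $j-1$, where it is trivial or has already been checked. So every attempt retains the feasibility properties in Theorem 5.4 and uses at most $128L\Delta/(\varepsilon^2T)+22\Omega T^6$ evaluations. An attempt that passes all checks returns an $(\varepsilon,\eta)$-stationary pair.

Since $\omega$ is nondecreasing, (4.1) holds for all $T\le T_*$, and no check fails for such $T$. The last value of $T$ therefore exceeds $T_*/2$. Over all attempts, $\sum1/T\le4/T_*$ and $\sum\Omega T^6\le\frac{64}{63}L\eta/\varepsilon^2$. The bound follows. ∎

## 8. Conclusions

For nonconvex constrained minimax problems with bounded, Lipschitz continuous Hessians and a finite gap $\Delta$, the global convergence theorem of [12] has a quantitative counterpart with exponent below 2. Our method reaches an $(\varepsilon,\varepsilon)$-stationary pair in $O(\varepsilon^{-11/6})$ first-order evaluations, independently of the dimension and without a constraint qualification. It accepts infeasible starting points and evaluates the objective only on the feasible set. In return, it requires more smoothness than [12] and a known bound $L$.

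We have not shown that the exponent $11/6$ is optimal. Deterministic first-order methods need at least of order $\varepsilon^{-12/7}$ evaluations even for one smooth function [4]. We do not know whether $O(\varepsilon^{-7/4})$ is attainable with $\eta=\varepsilon$, or whether the exponent 2 can be reduced when $\eta$ has order $\varepsilon^2$.
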